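\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Ex}[Theorem]{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Recovering the potential from the Lagrange multipliers\\
of an isoperimetric problem with an indefinite integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lagrange multipliers of the isoperimetric Sturm--Liouville problem are the Dirichlet eigenvalues, and they never determine the potential. We ask what happens when the Lagrangian also contains an indefinite integral, as in an example of Martins and Torres. On a real interval, any tail of the set of multipliers then determines the potential up to reflection, for a residual set of continuous potentials and for almost every Brownian path. Uniqueness is not universal: we construct real-analytic potentials, not related by reflection, with the same multipliers at every level of the constraint. It follows that the heat content determines a generic continuous potential up to reflection, and that there are nontrivial pairs of potentials with the same spectrum and the same heat content.
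\end{abstract}

\section{Introduction}

Let $\mathbb{T}$ be a time scale whose backward jump operator is affine, $\rho(t)=a_1t+a_0$, and let $q$ be a continuous function. Martins and Torres \cite{MT} close their study of Lagrangians containing an indefinite integral with the problem
\begin{equation}
\label{functional}
\mathcal{L}(y)=\int_a^b\Bigl((y^\nabla)^2(t)-q(t)(y^\rho)^2(t)
+2\int_a^t y^\nabla(\tau)\nabla\tau\Bigr)\nabla t\longrightarrow\mathrm{extr},
\end{equation}
\begin{equation}
\label{constraint}
y(a)=y(b)=0,\qquad \mathcal{J}(y)=\int_a^b (y^\rho)^2(t)\nabla t=\gamma,
\end{equation}
at the level $\gamma=1$. They show that an extremizer satisfies
\begin{equation}
\label{EL}
y^{\nabla^2}+qy^\rho+\lambda y^\rho=a_1
\end{equation}
for some multiplier $\lambda$, and they leave the study of this equation open. For $\gamma>0$, let $\Lambda_\gamma(q)$ be the set of real $\lambda$ for which (\ref{constraint})--(\ref{EL}) has a solution. Our question is whether $\Lambda_\gamma(q)$ determines $q$. We take $\mathbb{T}=\mathbb{R}$ (for $\mathbb{T}=\mathbb{Z}$ see Remark~\ref{rem:Z}). The reflected potential $q^*(t)=q(a+b-t)$ then has the same multipliers as $q$, so uniqueness can only hold up to reflection.

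Without the indefinite integral, the multipliers are the Dirichlet eigenvalues \cite{FT}. Every potential shares these with an infinite-dimensional family of others \cite{PT}, and the classical uniqueness theorems need a second spectrum or the norming constants \cite{Borg,GL}. In Subsection~\ref{sec:unique} we show that the indefinite integral changes the answer: the large multipliers at a single level $\gamma$ determine every potential that satisfies an explicit condition on its Fourier coefficients (Theorem~\ref{thm:unique}). This condition is generic in the sense of both Baire and Wiener (Theorem~\ref{thm:generic}). In Subsection~\ref{sec:counter} we show that some condition is needed, even for analytic potentials and even when all levels are used (Theorem~\ref{thm:counter}). Subsection~\ref{sec:constant} treats constant potentials.

The closest earlier work known to us is that of van den Berg, Dryden and Kappeler \cite{BDK} on the heat content of Schr\"odinger operators on an interval. They prove that certain isospectral deformations of the zero potential change the heat content. The only pairs they give with equal spectrum and equal heat content are the pairs $q,q^*$. Section~\ref{sec:applications} applies our theorems to the heat content and to the minimum value of (\ref{functional})--(\ref{constraint}).

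\section{Preliminaries}

A rescaling, which multiplies $\gamma$ by a constant, reduces $[a,b]$ to $[0,\pi]$. Integrals without limits are over $[0,\pi]$, and $\|\cdot\|$ is the $L^2$ norm. All potentials are real and continuous. We put $V=-q$ and $H=-d^2/dx^2+V$, with Dirichlet conditions, so that (\ref{EL}) reads $(H-\lambda)y=-1$.

Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $H$, and let $\phi_n$ be the eigenfunctions with $\|\phi_n\|=1$ and $\phi_n'(0)>0$. Define
$$
c_n=\int\phi_n,\qquad
m(\lambda)=\langle (H-\lambda)^{-1}1,1\rangle=\sum_{c_n\neq0}\frac{c_n^2}{\lambda_n-\lambda},\qquad
\widehat f(\xi)=\int f(x)e^{i\xi x}dx.
$$
A tilde marks the objects attached to a second potential $\tilde q$. Implied constants may depend on $q$, $\tilde q$ and $\gamma$.

We use the following facts from \cite[Chapters 1--2]{PT}. Both $\lambda_n$ and $\phi_n$ are real-analytic functions of $V$, and
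\begin{equation}
\label{basic}
\lambda_n=n^2+\frac1\pi\int V+o(1),\qquad
\phi_n=\sqrt{2/\pi}\,\sin nx+O(1/n),\qquad
\phi_n'=\sqrt{2/\pi}\,n\cos nx+O(1).
\end{equation}
In particular $c_n=O(1/n)$, and the spectrum of one potential is never a proper subset of the spectrum of another. If $D(\lambda)$ is the value at $\pi$ of the solution of $-y''+Vy=\lambda y$, $y(0)=0$, $y'(0)=1$, then
\begin{equation}
\label{product}
D(\lambda)=\pi\prod_{j\ge1}\frac{\lambda_j-\lambda}{j^2},\qquad
\phi_n'(0)\phi_n'(\pi)=\frac1{D'(\lambda_n)}.
\end{equation}
Integration of the eigenvalue equation gives
\begin{equation}
\label{mean}
\lambda_nc_n=\phi_n'(0)-\phi_n'(\pi)+\int V\phi_n.
\end{equation}

The first part of the next lemma is the secular equation, which is well known for matrices \cite{FG,MS}.

\begin{Lemma}
\label{lem:mult}
Let $\gamma>0$.
\begin{enumerate}
\item A number $\lambda$ belongs to $\Lambda_\gamma(q)$ if and only if either $\lambda$ is not an eigenvalue and $m'(\lambda)=\gamma$, or $\lambda=\lambda_n$ with $c_n=0$ and $m'(\lambda_n)\le\gamma$.
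\item For large $n$, the set $\Lambda_\gamma(q)\cap[n^2-n,n^2+n]$ is nonempty. Its smallest element $\mu_n^-$ and its largest element $\mu_n^+$ satisfy
$$
\mu_n^\pm=\lambda_n\pm\gamma^{-1/2}|c_n|+O(n^{-5}).
$$
\item $\Lambda_\gamma(\tilde q)=\Lambda_\gamma(q)$ for all $\gamma>0$ if and only if $\tilde\lambda_n=\lambda_n$ and $\tilde c_n^2=c_n^2$ for all $n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $y=\sum y_n\phi_n$, the problem becomes $(\lambda_n-\lambda)y_n=-c_n$, $\sum y_n^2=\gamma$. This gives part 1. On $[n^2-n,n^2+n]$ we have
$$
m'(\lambda)-\frac{c_n^2}{(\lambda_n-\lambda)^2}
=O\Bigl(\sum_{j\ne n}\frac1{j^2(j^2-n^2)^2}\Bigr)=O(n^{-4}).
$$
Let $n$ be large. If $c_n=0$, the only multiplier in this interval is $\lambda_n$. If $c_n\ne0$, there is one on each side of $\lambda_n$ by the intermediate value theorem, and all of them satisfy $(\lambda-\lambda_n)^2=c_n^2/(\gamma+O(n^{-4}))$. This gives part 2.

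By part 1, the set $\{\gamma:\lambda\in\Lambda_\gamma(q)\}$ is a singleton exactly when $\lambda$ is not an eigenvalue, and it is then $\{m'(\lambda)\}$. Hence the sets $\Lambda_\gamma(q)$ determine the spectrum and $m'$, and conversely. This gives part 3.
\end{proof}

Write
$$
v_j=\widehat V(2j),\qquad T(n)=\frac1n+\sum_{j\ge n/8}|v_j|^2.
$$

\begin{Definition}
Let $\omega\in\{1,i\}$. The potential $q$ has \emph{peaks of type $\omega$} if there are nonzero real numbers $\epsilon_N$ such that, as $N\to\infty$ along some sequence of integers,
\begin{enumerate}
\item[(P1)] $v_N/\epsilon_N\to\omega$, and $v_{2^p(N+l)}/\epsilon_N\to0$ for all fixed integers $p\ge0$ and $l$ with $(p,l)\ne(0,0)$;
\item[(P2)] $\sup_{j\ge N/8}|v_j|=O(|\epsilon_N|)$;
\item[(P3)] $T(N)=o(|\epsilon_N|)$.
\end{enumerate}
We call $q$ \emph{peaked} if it has peaks of both types.
\end{Definition}

\section{Main results}

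\subsection{Generic uniqueness}
\label{sec:unique}

Put
$$
\beta(\xi)=\int V\sin\xi x\,dx,\qquad Q(x)=\int_0^xV,\qquad I(n)=\int VQ\cos nx\,dx.
$$
For odd $n$, the number $\beta(n)$ can be read in two ways: from $c_n$ and from $D(n^2/4)$. The two readings are corrected by different multiples of $I(n)/n$, so their difference reveals $I(n)$. Near a peak, $I(n)$ reproduces the Fourier coefficients of $Q$. The next two lemmas carry out the comparison.

\begin{Lemma}
\label{lem:asym}
Assume $\int V=0$. For large $n$, let $k_n=\sqrt{\lambda_n}$, $d_n=|D'(\lambda_n)|^{-1/2}$ and $g_n=k_n^3c_n/d_n$. Then
\begin{align}
\lambda_n&=n^2-\tfrac1\pi\Re v_n+O(1/n), \label{A1}\\
g_n&=\beta(n)-\tfrac12\beta(2n)+O(1/n) &&(n\text{ even}),\label{A2}\\
g_n&=2k_n+\beta(n)-\frac{I(n)}{2n}+O\Bigl(\frac{T(n)}n\Bigr) &&(n\text{ odd}),\label{A3}\\
\frac{n^2D(n^2/4)}{2\sin(n\pi/2)}&=n+\beta(n)-\frac{2I(n)}{n}+O\Bigl(\frac{T(n)}n\Bigr)&&(n\text{ odd}).\label{A4}
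\end{align}
\end{Lemma}

\begin{proof}
Write $T=T(n)$ and $B(f,h)=\iint_{y<x}f(x)h(y)e^{in(x-2y)}dy\,dx$. We first show that
\begin{equation}
\label{osc}
\sup_x\Bigl|\int_0^xV(y)e^{i\xi y}dy\Bigr|=O(\sqrt T)\quad(|\xi|\ge n),\qquad B(V,V)=O(T).
\end{equation}
Split $V=P+W$ with $P=\frac1\pi\sum_{|j|<n/8}v_je^{-2ijx}$, so that $\|W\|^2\le T$. For $|\xi|\ge n$, termwise integration gives a primitive $e^{i\xi x}P_\xi$ of $e^{i\xi x}P$ with $\|P_\xi\|=O(1/n)$ and $\sup|P_\xi|=O(n^{-1/2})$. The first estimate follows. Moreover,
\begin{align*}
B(V,P)&=\int VP_{-2n}e^{-inx}dx-P_{-2n}(0)\widehat V(n)=O(T),\\
B(P,W)&=(-1)^nP_n(\pi)\widehat W(-2n)-\int WP_ne^{-iny}dy=O(T),
\end{align*}
and $B(W,W)=O(T)$. The sum of these three terms is $B(V,V)$.

Let $s(x,k)$ be the solution of
\begin{equation}
\label{volterra}
s(x,k)=\sin kx+\frac1k\int_0^x\sin k(x-y)\,V(y)s(y,k)\,dy,
\end{equation}
so that $s(\pi,k)=kD(k^2)$. One iteration gives, for real $k\ge1$,
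\begin{equation}
\label{s}
s(x,k)=\sin kx-\frac{Q(x)\cos kx}{2k}+\frac1{2k}\int_0^xV(y)\cos k(x-2y)\,dy+O(k^{-2}).
\end{equation}
Since $Q(\pi)=0$ and $k_n=n+O(1/n)$, the equation $s(\pi,k_n)=0$ yields
$$
k_n-n=-\frac{\Re v_n}{2\pi n}+O(n^{-2}),
$$
which is (\ref{A1}). By (\ref{product}) we may write $\phi_n'(0)=d_ne^{-\theta_n}$ and $\phi_n'(\pi)=(-1)^nd_ne^{\theta_n}$. Differentiating (\ref{volterra}), we get
$$
e^{2\theta_n}=\frac{(-1)^ns'(\pi,k_n)}{k_n}=1+\frac{\beta(2n)}{2n}+O(n^{-2}).
$$
As $\phi_n=\phi_n'(0)s(\cdot,k_n)/k_n$, identity (\ref{mean}) becomes
\begin{equation}
\label{g}
g_n=k_n\bigl(e^{-\theta_n}-(-1)^ne^{\theta_n}\bigr)+e^{-\theta_n}\int V(x)s(x,k_n)\,dx.
\end{equation}
For even $n$ this gives (\ref{A2}).

Now let $n$ be odd. By (\ref{osc}), both $\theta_n$ and $k_n-n$ are $O(\sqrt T/n)$. The first term of (\ref{g}) is therefore $2k_n+O(T/n)$. Integration by parts and (\ref{osc}) give $\int xV\cos nx\,dx=O(\sqrt T)$, whence $\int V\sin k_nx\,dx=\beta(n)+O(T/n)$. In the other terms of (\ref{s}), replacing $k_n$ by $n$ costs $O(n^{-2})$. Thus
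$$
\int V(x)s(x,k_n)\,dx=\beta(n)-\frac{I(n)}{2n}+\frac{\Re B(V,V)}{2n}+O(T/n).
$$
This quantity is $O(\sqrt T)$, so the factor $e^{-\theta_n}$ changes it by $O(T/n)$. We obtain (\ref{A3}).

Finally, take $k=n/2$. Then $\sin k(\pi-x)=\sin k\pi\cos kx$, and (\ref{volterra}) gives
$$
\frac{s(\pi,k)}{\sin k\pi}=1+\frac1k\int V(x)\cos kx\;s(x,k)\,dx.
$$
Insert (\ref{s}) and use $\int VQ=0$. The right-hand side becomes
$$
1+\frac{\beta(n)}n-\frac{I(n)}{n^2}
+\frac1{n^2}\iint_{y<x}V(x)V(y)\bigl(\cos n(x-y)+\cos ny\bigr)dy\,dx+O(n^{-3}).
$$
Since $\int_y^\pi V=-Q(y)$, the double integral equals $\frac12|\widehat V(n)|^2-I(n)=-I(n)+O(T)$. Multiplication by $n$ gives (\ref{A4}).
\end{proof}

\begin{Lemma}
\label{lem:compare}
Assume that $\int V=\int\tilde V=0$, $\tilde\lambda_n-\lambda_n=O(n^{-4})$ and $|\tilde c_n|-|c_n|=O(n^{-4})$. Put $\sigma_j=1/j+\sum_{p\ge1}2^{-p}|v_{2^pj}|$. Then
\begin{gather}
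\Re\tilde v_j=\Re v_j+O(1/j),\qquad |\Im\tilde v_j|=|\Im v_j|+O(\sigma_j),\label{C1}\\
\tilde I(n)-I(n)=O(T(n))\qquad(n\text{ odd}).\label{C2}
\end{gather}
\end{Lemma}

\begin{proof}
Let $e_j=\tilde\lambda_j-\lambda_j$ and $\delta=\sum e_j$. Note that $\sum|e_j\lambda_j|<\infty$ and
$$
\frac{e_j}{\lambda_j-\lambda}=-\frac{e_j}\lambda+\frac{e_j\lambda_j}{\lambda(\lambda_j-\lambda)}.
$$
For large $n$ we have $|\lambda_j-\lambda|\ge n/4$ if $\lambda=n^2/4$ with $n$ odd, and also if $\lambda=\lambda_n$ and $j\ne n$. Hence (\ref{product}) gives
\begin{align}
\frac{\tilde D(n^2/4)}{D(n^2/4)}&=\prod_j\Bigl(1+\frac{e_j}{\lambda_j-n^2/4}\Bigr)
=1-\frac{4\delta}{n^2}+O(n^{-3})\qquad(n\text{ odd}),\label{Dratio}\\
\frac{d_n^2}{\tilde d_n^{\,2}}&=\prod_{j\ne n}\Bigl(1+\frac{e_j-e_n}{\lambda_j-\lambda_n}\Bigr)
=1-\frac{\delta}{n^2}+O(n^{-3}).\notag
\end{align}
Since $k_n^3/d_n=O(n^2)$ by (\ref{basic}) and (\ref{product}), the second relation implies
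\begin{equation}
\label{gratio}
|\tilde g_n|=|g_n|\Bigl(1-\frac\delta{2n^2}+O(n^{-3})\Bigr)+O(n^{-2}).
\end{equation}

The first part of (\ref{C1}) follows from (\ref{A1}). Let $b_j=\Im v_j$. For $n=2j$, relations (\ref{A2}) and (\ref{gratio}) give
$$
|\tilde b_j-\tfrac12\tilde b_{2j}|=|b_j-\tfrac12b_{2j}|+O(1/j).
$$
Apply this to each term of the telescoping series
$\tilde b_j=\sum_{p\ge0}2^{-p}(\tilde b_{2^pj}-\frac12\tilde b_{2^{p+1}j})$.
The term $p=0$ has modulus $|b_j|+O(\sigma_j)$, and the others add up to $O(\sigma_j)$. This proves (\ref{C1}). By Minkowski's inequality, (\ref{C1}) implies $\tilde T(n)=O(T(n))$.

For large odd $n$, both $g_n$ and $\tilde g_n$ are $2n+O(1)$, and in particular positive. Combining (\ref{A3}) with (\ref{gratio}), and (\ref{A4}) with (\ref{Dratio}), we find
\begin{align*}
n\bigl(\tilde\beta(n)-\beta(n)\bigr)-\tfrac12\bigl(\tilde I(n)-I(n)\bigr)&=-\delta+O(T(n)),\\
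n\bigl(\tilde\beta(n)-\beta(n)\bigr)-2\bigl(\tilde I(n)-I(n)\bigr)&=-4\delta+O(T(n)).
\end{align*}
Subtraction gives $\tilde I(n)-I(n)=2\delta+O(T(n))$. Since $I(n)$, $\tilde I(n)$ and $T(n)$ tend to zero, $\delta=0$, and (\ref{C2}) follows.
\end{proof}

\begin{Theorem}[Uniqueness from the large multipliers]
\label{thm:unique}
Let $q$ be peaked, let $\tilde q$ be any continuous potential, and fix $\gamma>0$. If $\Lambda_\gamma(q)$ and $\Lambda_\gamma(\tilde q)$ coincide on some half-line $[\lambda_0,\infty)$, then $\tilde q=q$ or $\tilde q=q^*$.
\end{Theorem}

\begin{proof}
We have $\tilde\mu_n^\pm=\mu_n^\pm$ for large $n$. By Lemma~\ref{lem:mult}, $\tilde\lambda_n-\lambda_n$ and $|\tilde c_n|-|c_n|$ are $O(n^{-5})$. By (\ref{basic}), $V$ and $\tilde V$ have the same mean. We subtract it from both, which does not affect $c_n$ or $v_j$ for $j\neq0$. Lemma~\ref{lem:compare} now applies.

Let $N$ run through peaks of type $\omega$, fix an odd integer $l$, and put $n=2N+l$. By Parseval's identity,
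$$
I(n)=\frac1\pi\Re\sum_{j\in\mathbb Z}v_j\,\widehat Q(n-2j).
$$
Since $Q(0)=Q(\pi)=0$, we have $\widehat Q(\xi)=i\widehat V(\xi)/\xi$. The functions $e^{i\xi x}$, with $\xi$ an odd integer, form an orthogonal basis of $L^2(0,\pi)$. Hence $\widehat V$ is square summable, and $\widehat Q$ is summable, over the odd integers.

For $j<N/8$ and $N$ large we have $n-2j\ge N$. By the Cauchy--Schwarz inequality and (P3), these terms contribute $O(1/N)=o(|\epsilon_N|)$. To the remaining terms, indexed by $j-N$, we apply dominated convergence, using (P1) and (P2). The result is
\begin{equation}
\label{limit}
I(2N+l)/\epsilon_N\longrightarrow\tfrac1\pi\Re\bigl(\omega\,\widehat Q(l)\bigr).
\end{equation}

By (P1)--(P3), $\sigma_{N+h}=o(|\epsilon_N|)$ for each fixed integer $h$, and $\sup_{j\ge N/8}\sigma_j=O(|\epsilon_N|)$. So (\ref{C1}) shows that $\tilde v_j$ satisfies (P2) and that $\tilde v_{N+h}/\epsilon_N\to0$ for $h\neq0$. It also shows that, along a subsequence independent of $l$, $\tilde v_N/\epsilon_N\to\tilde\omega$, where $\tilde\omega=1$ if $\omega=1$ and $\tilde\omega=\pm i$ if $\omega=i$. Thus (\ref{limit}) holds for $\tilde I$, $\tilde\omega$ and $\tilde Q$ as well. Since $T(2N+l)\le T(N)=o(|\epsilon_N|)$, estimate (\ref{C2}) gives
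$$
\Re\bigl(\tilde\omega\,\widehat{\tilde Q}(l)\bigr)=\Re\bigl(\omega\,\widehat Q(l)\bigr)\qquad\text{for all odd }l.
$$
Using both types of peaks, we conclude that either $\widehat{\tilde Q}(l)=\widehat Q(l)$ for all odd $l$, or $\widehat{\tilde Q}(l)=\overline{\widehat Q(l)}$ for all odd $l$. In the first case $\tilde Q=Q$. In the second, $\tilde Q(x)=-Q(\pi-x)$. Differentiation completes the proof.
\end{proof}

\begin{Theorem}[Genericity of peaked potentials]
\label{thm:generic}
The peaked potentials contain a dense $G_\delta$ subset of $C[0,\pi]$. Moreover, almost every Brownian path on $[0,\pi]$ is peaked.
\end{Theorem}

\begin{proof}
It suffices to treat one type $\omega$ at a time. Let $\mathcal U_N$ be the open set of potentials such that
$$
|v_N-\omega N^{-1/4}|^2+\sum_{j\ge N/8,\ j\ne N}|v_j|^2<N^{-3/4}.
$$
If $V_0\in C^1$, its Fourier coefficients are $O(1/j)$. So $V_0+\frac2\pi N^{-1/4}\Re(\omega e^{-2iNx})$ lies in $\mathcal U_N$ for large $N$, and it tends uniformly to $V_0$. By Baire's theorem, $\bigcap_L\bigcup_{N\ge L}\mathcal U_N$ is a dense $G_\delta$. Its elements satisfy (P1)--(P3) with $\epsilon_N=N^{-1/4}$.

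If $q$ is a Brownian path, integration by parts gives
$$
v_j=\frac1{2ij}\Bigl(\int e^{2ijx}dq(x)-q(\pi)\Bigr)=\sqrt{\frac\pi8}\,\frac{Z_j}j+O(1/j),
$$
where the real and imaginary parts of $Z_1,Z_2,\dots$ are independent standard Gaussian variables. Take $\epsilon_N=\sqrt{(\pi/8)\log N}/N$. Almost surely $|Z_j|=O(\sqrt{\log j})$, which gives (P2). The strong law of large numbers and summation by parts give $T(N)=O(1/N)$, hence (P3).

For (P1), fix an integer $K\geq1$. Let $\mathcal E_N$ be the event that $|Z_N-\omega\sqrt{\log N}|\le1$ and $|Z_{2^p(N+l)}|\le1$ whenever $0\le p\le K$, $|l|\le K$, $(p,l)\ne(0,0)$. Its probability exceeds $N^{-2/3}$ for large $N$. For large $L$, let $N$ run over the multiples of $2K+1$ in $[L,3L/2]$. These events involve disjoint sets of indices, so they are independent. The probability that none occurs is at most $\exp(-\kappa L^{1/3})$, with $\kappa>0$ depending on $K$. Hence, almost surely, for every $K$ infinitely many $\mathcal E_N$ occur. A diagonal sequence satisfies (P1).
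\end{proof}

\begin{Remark}
\label{rem:Z}
Theorem~\ref{thm:unique} uses infinitely many multipliers, and generic uniqueness fails on $\mathbb T=\mathbb Z$. With $N\ge17$ interior points, $H$ is an $N\times N$ matrix and $\sum c_n^2=N$. For small $q$ we have $\lambda_N-\lambda_1<\sqrt N$, so $m'>1$ on $[\lambda_1,\lambda_N]$. Then $\Lambda_1(q)$ consists of just two numbers, which depend continuously on the $N$ relevant values of $q$.
\end{Remark}

\subsection{Different potentials with the same multipliers}
\label{sec:counter}

We use the classical isospectral transformation given by a Gelfand--Levitan kernel of finite rank \cite{GL,JL,PT}. The point of the next lemma is condition (\ref{key}), under which this transformation also preserves every $c_n^2$.

\begin{Lemma}
\label{lem:darboux}
Let $\Phi$ be a column vector whose two entries are eigenfunctions of $H$ for $\lambda_1$ and $\lambda_2$, not necessarily normalized. Let $\tau,\epsilon\in\mathbb R$. Assume that
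$M(x)=\operatorname{diag}(1,-1)+\tau\int_0^x\Phi\Phi^\top$
is invertible on $[0,\pi]$, and that $\Psi=M^{-1}\Phi$ has a primitive $A$ such that
\begin{equation}
\label{key}
\Phi^\top A=\epsilon\phi_3,\qquad 2c_3=-\tau\epsilon\ne0.
\end{equation}
Then $\tilde V=V-2\tau(\Phi^\top\Psi)'$ satisfies $\tilde\lambda_n=\lambda_n$ and $\tilde c_n^2=c_n^2$ for all $n$, and $\tilde V\notin\{V,V^*\}$.
\end{Lemma}

\begin{proof}
Let $L=\operatorname{diag}(\lambda_1,\lambda_2)$ and, for $n\ge3$, let $Y_n=\int_0^x\Phi\phi_n$. From $\Phi''=(V-L)\Phi$ we get
$$
LM-ML=\tau(\Phi\Phi'^\top-\Phi'\Phi^\top),\qquad (L-\lambda_n)Y_n=\Phi\phi_n'-\Phi'\phi_n.
$$
Differentiating $M\Psi=\Phi$ twice and using the first identity gives $\Psi''=(\tilde V-L)\Psi$. The second identity then shows that $\tilde\phi_n=\phi_n-\tau\Psi^\top Y_n$ satisfies $\tilde\phi_n''=(\tilde V-\lambda_n)\tilde\phi_n$. All these solutions vanish at $0$ and $\pi$ and have nonzero derivative at $0$. So the spectrum of $\tilde H$ contains that of $H$, and the two coincide.

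We have $\phi_n^2-\tilde\phi_n^2=\tau(Y_n^\top M^{-1}Y_n)'$ and $Y_n(0)=Y_n(\pi)=0$. Thus $\|\tilde\phi_n\|=1$. Also $\tilde\phi_n'(0)=\phi_n'(0)>0$, so $\tilde\phi_n$ is the normalized eigenfunction. Integration by parts gives
$$
\tilde c_n=c_n+\tau\int(\Phi^\top A)\phi_n\qquad(n\ge3).
$$
By (\ref{key}), $\tilde c_3=-c_3\ne0$ and $\tilde c_n=c_n$ for $n\ge4$. Reflection preserves $c_3$, since $\phi_3(\pi-x)$ has positive derivative at $0$. Therefore $\tilde V\notin\{V,V^*\}$.

It remains to treat $n=1,2$. By the resolvent identity,
$$
\sum_{n=1}^2\frac{\tilde c_n^2-c_n^2}{\lambda_n-\lambda}=\tilde m(\lambda)-m(\lambda)
=-\bigl\langle(\tilde V-V)(H-\lambda)^{-1}1,(\tilde H-\lambda)^{-1}1\bigr\rangle.
$$
Multiplied by $\lambda^2$, the right-hand side tends to $-\int(\tilde V-V)=0$ as $\lambda\to-\infty$. Since $\lambda_1\neq\lambda_2$, the left-hand side is $o(\lambda^{-2})$ only if both numerators vanish.
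\end{proof}

We will solve (\ref{key}) near a Lam\'e potential with imaginary modulus (\textrm{cf.} \cite[Chapter XXIII]{WW}). For $r>0$, define $\ell=\ell_r>0$ and $\vartheta$ by
$$
\vartheta'=\ell\sqrt{1+r^2\sin^2\vartheta},\qquad\vartheta(0)=-\pi/2,\qquad\vartheta(\pi)=\pi/2.
$$
Thus $\pi\ell_r=\int_{-\pi/2}^{\pi/2}(1+r^2\sin^2\vartheta)^{-1/2}d\vartheta$. The functions $S=\sin\vartheta$, $C=\cos\vartheta$ and $E=\sqrt{1+r^2S^2}$ satisfy
\begin{equation}
\label{jacobi}
S'=\ell CE,\qquad C'=-\ell SE,\qquad E'=\ell r^2SC.
\end{equation}
Put
$$
V_r=\frac{(CE)''}{CE}=\ell^2(r^2-1-6r^2S^2).
$$

\begin{Lemma}
\label{lem:lame}
The function $r\mapsto c_3(V_r)$ has an isolated zero $r_*>0$ at which it changes sign.
\end{Lemma}

\begin{proof}
From (\ref{jacobi}) we compute
$$
V_r^2-V_r''=2(1-r^2)\ell^2V_r+3(1+r^2)^2\ell^4,\qquad V_r(0)=V_r(\pi)=-(1+5r^2)\ell^2.
$$
Let $J=\phi_3'(0)-\phi_3'(\pi)$, which is positive. Green's formula gives
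$$
\lambda_3\int V_r\phi_3=V_r(0)J+\int(V_r^2-V_r'')\phi_3.
$$
Eliminating $\int V_r\phi_3$ by means of (\ref{mean}), we obtain
\begin{equation}
\label{c3}
\bigl[\lambda_3^2-2(1-r^2)\ell^2\lambda_3-3(1+r^2)^2\ell^4\bigr]c_3=F(r)J,
\qquad F(r)=\lambda_3-3(1+r^2)\ell^2.
\end{equation}
As $r\to0$, we have $\ell\to1$ and $V_r\to-1$, so $F(r)\to5$. As $r\to\infty$, we have $r\ell\to\infty$ and $\lambda_3\le9+\max V_r\le9+r^2\ell^2$, so $F(r)\to-\infty$. Being real-analytic, $F$ changes sign at an isolated zero $r_*$. At this zero the bracket in (\ref{c3}) equals $12r_*^2(1+r_*^2)\ell^4>0$. Hence $c_3$ has the sign of $F$ near $r_*$.
\end{proof}

\begin{Theorem}[Failure of uniqueness]
\label{thm:counter}
There are uncountably many pairs $q,\tilde q$ of real-analytic functions on $[0,\pi]$ such that $\tilde q\notin\{q,q^*\}$ and $\Lambda_\gamma(\tilde q)=\Lambda_\gamma(q)$ for every $\gamma>0$.
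\end{Theorem}

\begin{proof}
We construct the first two eigenfunctions $f$ and $fu$, and then define $V=f''/f$.

\emph{Step 1: an auxiliary system.} Given numbers $r,\ell,\tau$ and a function $\zeta$, consider the following system for scalar functions $\chi,u,w$ and a symmetric $2\times2$ matrix $M$:
\begin{equation}
\label{system}
\chi'=-\ell u\eta^{-2/3},\qquad u'=\ell f\eta,\qquad
w'=\ell f\,(M^{-1}\mathbf e)_2,\qquad M'=\tau f^2\mathbf e\mathbf e^\top.
\end{equation}
Here
$$
\mathbf e=(1,u)^\top,\qquad\eta=\frac{\zeta-\mathbf e^\top M^{-1}\mathbf e}{w},\qquad f=\chi\eta^{-1/3},
$$
and the initial values are
$$
\chi(0)=0,\qquad u(0)=\frac1{w(0)}=-\frac r{\sqrt{1+r^2}},\qquad M(0)=\operatorname{diag}(1,-1).
$$
For $\tau=0$, $\zeta=0$ and $\ell=\ell_r$, equations (\ref{jacobi}) show that the solution is
\begin{equation}
\label{base}
\chi=r^{1/3}C,\qquad u=rS/E,\qquad w=-E/r,\qquad\eta=r/E^3,\qquad f=CE.
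\end{equation}

Choose a thin open rectangle $U\supset[0,\pi]$ in $\mathbb C$, symmetric about the real axis. We require that, for $r=r_*$, the functions (\ref{base}) be holomorphic near $\overline U$, that $w\ne0$, $\Re\eta>0$ and $f/\sin x\ne0$ on $\overline U$, and that $0$ and $\pi$ be the only zeros of $\sin x$ there. Let $X$ be the real Banach algebra of holomorphic functions on $U$ that are real on $U\cap\mathbb R$ and bounded together with two derivatives. Let
$$
X_0=\{\zeta\in X:\zeta'(0)=\zeta'(\pi)=0\}.
$$
By Cauchy's estimates, division by $\sin x$ is a bounded operator on the functions vanishing at $0$ and $\pi$, both in the norm of $X$ and in the supremum norm on $U$.

Write (\ref{system}) as a system of integral equations in $X$. Its linearization at (\ref{base}) is a linear Volterra system, hence invertible. By the implicit function theorem there is a solution in $X$ that depends smoothly on $(r,\ell,\tau,\zeta)\in\mathbb R^3\times X_0$ near $(r_*,\ell_{r_*},0,0)$. When $\tau=0$ and $\zeta=0$, a change of $\ell$ only rescales $x$, so
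$\partial_\ell\chi(\pi)=\pi\chi'(\pi)/\ell\ne0$.
We can therefore fix $\ell=\ell(r,\tau,\zeta)$ by the condition $\chi(\pi)=0$, with $\ell(r,0,0)=\ell_r$.

\emph{Step 2: the potential.} Now $f$ vanishes at $0$ and $\pi$, and $f/\sin x$ is invertible in $X$. At these two points $u'$, $w'$, $M'$ and $\zeta'$ vanish. Hence so do $\eta'$, $\chi''$ and $f''$. It follows that $V=f''/f$ is a bounded holomorphic function on $U$, depending smoothly on $(r,\tau,\zeta)$. It equals $V_r$ when $\tau=0$ and $\zeta=0$.

From (\ref{system}) we get $(f^2u')'=\ell(\chi^3)'=-3\ell^2f^2u$. Thus $Hf=0$ and $H(fu)=3\ell^2fu$. On $(0,\pi)$, the function $f$ is positive, and $u$ increases from a negative to a positive value. By Sturm's oscillation theorem, the entries of $\Phi=f\mathbf e$ are the first and second eigenfunctions of $H$. Moreover, $M$ is the matrix of Lemma~\ref{lem:darboux}.

\emph{Step 3: the first condition in (\ref{key}).} The eigenfunction $\phi_3$ belongs to $X$ and depends smoothly on $V$. Put
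$$
\Omega(r,\tau,\zeta)=\frac1f\Bigl(\frac{\phi_3}f\Bigr)'=-\frac{\lambda_3}{f^3}\int_0^xf\phi_3.
$$
The integral has a triple zero at $0$ and, by orthogonality, at $\pi$. So $\Omega$ is a smooth map into $X$. Since $f''=\phi_3''=0$ at both endpoints, Taylor expansion shows that $\Omega\in X_0$. The implicit function theorem now solves
$$
\zeta=\epsilon\,\Omega(r,\tau,\zeta)
$$
for $\zeta=\zeta(r,\tau,\epsilon)\in X_0$, when $(r,\tau,\epsilon)$ is near $(r_*,0,0)$. This solution is smooth and vanishes for $\epsilon=0$.

Let $A$ be a primitive of $\Psi=fM^{-1}\mathbf e$ whose second entry is $w/\ell$. Then
$$
(\mathbf e^\top A)'=f\,(\mathbf e^\top M^{-1}\mathbf e+\eta w)=f\zeta=\epsilon(\phi_3/f)'.
$$
After adding a constant to the first entry of $A$, we have $\Phi^\top A=\epsilon\phi_3$.

\emph{Step 4: the second condition in (\ref{key}).} The quantity $2c_3+\tau\epsilon$ is continuous in $(r,\tau,\epsilon)$, and it equals $2c_3(V_r)$ for $\tau=\epsilon=0$. By Lemma~\ref{lem:lame} and the intermediate value theorem, for all small nonzero $\tau$ and $\epsilon$ it vanishes at some $r$ near $r_*$.

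Lemma~\ref{lem:darboux} and part 3 of Lemma~\ref{lem:mult} show that $q=-V$ and $\tilde q=-\tilde V$ have the required properties. Both are holomorphic on $U$. Since $c_3=-\tau\epsilon/2$ takes every sufficiently small nonzero value, there are uncountably many such pairs.
\end{proof}

\subsection{Constant potentials}
\label{sec:constant}

Constants are not peaked. They are nevertheless determined when all levels of the constraint are used.

\begin{Theorem}[Invariance of the $L^2$ norm]
\label{thm:constant}
If $\Lambda_\gamma(\tilde q)=\Lambda_\gamma(q)$ for all $\gamma>0$, then $\int\tilde q=\int q$ and $\|\tilde q\|=\|q\|$. In particular, if $q$ is constant, then $\tilde q=q$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:mult}, the spectra agree and $\tilde m=m$. The means agree by (\ref{basic}). Put
$$
\nu=\|\tilde V\|^2-\|V\|^2,\qquad h_k(x)=e^{-kx}+e^{-k(\pi-x)},\qquad G(k)=\int(\tilde V-V)h_k.
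$$
Let $R=(-d^2/dx^2+k^2)^{-1}$ with Dirichlet conditions, and let $k\to\infty$. The kernel of $R$ is
$$
\frac1{2k}\bigl(e^{-k|x-y|}-e^{-k(x+y)}-e^{-k(2\pi-x-y)}\bigr)+O(e^{-k\pi}).
$$
The perturbation determinant $\det(1+RV)=\prod_j(\lambda_j+k^2)/(j^2+k^2)$ depends only on the spectrum. Its logarithm is
$$
\operatorname{tr}(RV)-\tfrac12\operatorname{tr}\bigl((RV)^2\bigr)+O(k^{-5})
=\frac1{2k}\int V(1-h_{2k})-\frac{\|V\|^2}{8k^3}+o(k^{-3}).
$$
Comparing $V$ with $\tilde V$, we get $k^2G(k)\to-\nu$.

On the other hand, $(k^2R1)^2=1-2h_k+h_{2k}+O(e^{-k\pi})$, and $k^2R$ tends strongly to the identity. The Neumann series gives
$$
m(-k^2)=\langle R1,1\rangle-k^{-4}\int V(1-2h_k+h_{2k})+k^{-6}\|V\|^2+o(k^{-6}).
$$
Hence $k^2\bigl(2G(k)-G(2k)\bigr)\to-\nu$. The two limits give $\frac74\nu=\nu$, so $\nu=0$. The last assertion is the equality case of the Cauchy--Schwarz inequality.
\end{proof}

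\section{Applications}
\label{sec:applications}

Consider the optimal value of the variational problem and the heat content of $H$:
$$
\mathcal M_q(\gamma)=\inf\{\mathcal L(y):y\text{ satisfies (\ref{constraint})}\},\qquad
\mathcal H_q(t)=\langle e^{-tH}1,1\rangle=\sum_nc_n^2e^{-\lambda_nt}.
$$
Without the indefinite integral, the optimal value is $\lambda_1\gamma$ and records a single number. With it, the optimal value generically records the whole potential. The first step of the proof, recovering the spectrum when no $c_n$ vanishes, is familiar from \cite{MM,BDK}.

\begin{Proposition}
\label{prop:heat}
The following holds for all $q$ in a dense $G_\delta$ subset of $C[0,\pi]$, and for almost every Brownian path $q$. If $\tilde q$ is continuous and either $\mathcal M_{\tilde q}=\mathcal M_q$ or $\mathcal H_{\tilde q}=\mathcal H_q$ on $(0,\infty)$, then $\tilde q\in\{q,q^*\}$.
\end{Proposition}

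\begin{proof}
We have $\mathcal L(y)=\int(y'^2+Vy^2+2y)$. For $\lambda<\lambda_1$, completing the square gives
$$
m(\lambda)=-\inf_{\gamma>0}\bigl(\mathcal M_q(\gamma)-\lambda\gamma\bigr).
$$
Also $m(\lambda)=\int_0^\infty e^{\lambda t}\mathcal H_q(t)\,dt$. So either hypothesis implies $\tilde m=m$.

Suppose that $q$ is peaked and that no $c_n$ vanishes. Then every $\lambda_n$ is a pole of $\tilde m$. Hence the spectra coincide and $\tilde c_n^2=c_n^2$. Lemma~\ref{lem:mult} and Theorem~\ref{thm:unique} give $\tilde q\in\{q,q^*\}$.

By Theorem~\ref{thm:generic}, it remains to show that each closed set $\{c_n=0\}$ is nowhere dense and has Wiener measure zero. For odd $n$, $c_n\ne0$ at $V=0$. For even $n$, take $V=\epsilon\sin nx$. Then $\phi_n'(\pi)^2-\phi_n'(0)^2=\int V(\phi_n^2)'=O(\epsilon^2)$, and (\ref{mean}) gives $\lambda_nc_n=\epsilon\sqrt{\pi/2}+O(\epsilon^2)$. Thus the real-analytic function $c_n$ is not identically zero, even on the subspace $q(0)=0$. Its zero set is therefore nowhere dense.

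Fix a countable dense set of smooth directions in that subspace. At each zero of $c_n$ in the subspace, some iterated derivative in these directions is nonzero. So these zeros are covered by countably many sets $\{\varphi=0,\ \partial_h\varphi\ne0\}$, with $\varphi$ analytic and $h$ one of the chosen directions. Such a set meets each line parallel to $h$ in a countable set. It is null, because the conditional Wiener measures on these lines are nondegenerate Gaussians.
\end{proof}

\begin{Remark}
We compare these results with \cite{BDK}, using part 3 of Lemma~\ref{lem:mult}.
\begin{enumerate}
\item Theorem 10 of \cite{BDK} states that certain explicit smooth isospectral deformations of $V=0$ do not preserve the heat content. It is a corollary of Theorem~\ref{thm:constant}: no nonzero continuous potential has both the spectrum and the heat content of $V=0$.
\item The pairs of Theorem~\ref{thm:counter} have the same spectrum and the same heat content, and are not related by reflection. So the exceptional set in Proposition~\ref{prop:heat} is not empty.
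\item A $C^1$ potential is never peaked. Our results do not decide whether uniqueness is also generic in $C^\infty[0,\pi]$.
\end{enumerate}
\end{Remark}

Finally, here are explicit potentials to which Theorem~\ref{thm:unique} applies.

\begin{Ex}
Let $0<\alpha<1$, let $q_0$ be continuous and of bounded variation, and put
$$
q(x)=q_0(x)+\sum_{k\ge1}3^{-\alpha k}\cos\bigl(2\cdot3^kx-k\pi/2\bigr).
$$
Then $v_j=-\frac\pi2i^kj^{-\alpha}+O(1/j)$ if $j=3^k$, and $v_j=O(1/j)$ for all other $j\geq1$. Conditions (P1)--(P3) hold with $N=3^k$ and $\epsilon_N=-\frac\pi2N^{-\alpha}$, where $k\equiv0\pmod4$ for $\omega=1$ and $k\equiv1\pmod4$ for $\omega=i$. Consequently $q$ is determined up to reflection, among all continuous potentials, by any tail of the set of $\lambda$ for which the problem
$$
y''+qy+\lambda y=1,\qquad y(0)=y(\pi)=0,\qquad\int_0^\pi y^2=1
$$
has a solution.
\end{Ex}

\end{document}
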